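# One Test for Two Frameworks of Action-Model Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives one short argument for the two main reductions of Mehta, Tadepalli, and Fern, which derive mistake-bounded planning and planned exploration from concept learning with one-sided error. The argument tests two predicted trajectories against a single execution. Mistake-bounded planning is the case in which the trajectories are equal, and planned exploration is the case in which they differ. The first reduction is proved exactly as published. The second turns out to be false as published, because an adequate model may be partial. We give a counterexample, prove the guarantee that does follow from the published assumptions, and obtain the published conclusion under one further condition, which holds whenever the true model is a hypothesis.

## 1 Introduction

An agent that learns its own action models has no teacher, and it discovers an error only by acting on it. Walsh and Littman showed that such experience suffices for STRIPS actions with a bounded number of preconditions [9]. Mehta, Tadepalli, and Fern extended this to general hypothesis spaces in two frameworks [5, 6]. In *mistake-bounded planning* (MBP) the agent is handed its problems, and in *planned exploration* (PLEX) it chooses them. Their main result, Theorems 5 and 6 of [5], reduces both frameworks to *over-general query* (OGQ) learning, a form of learning with one-sided error [8]. We know of no proofs other than theirs.

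Those proofs analyze two separate schemas, of 14 and 23 lines. The second proof distinguishes four outcomes: there is no experiment, no experiment can be planned, the plan goes astray, or the plan succeeds and a further action is tried. We keep the underlying reduction and remove the duplication and the case analysis. The idea is to write an experiment, before running it, as two predicted trajectories with the same actions and different last states. A deterministic world cannot follow both, so it does not matter whether the plan reaches its goal. One lemma then bounds both the faulty plans and the experiments.

The ingredients have precedents. Answering queries with observed mistakes is standard [2], as is planning with an optimistic model [3]. Experiments that separate two candidates go back to Moore [7]. The closest form of that idea is Lemma 1 of Henaff [4], by which a policy on which two models disagree exposes an error in one of them. Aineto and Scala also plan with nondeterministic models that contain the true one [1].

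Both [1] and [4] assume that the true model is a hypothesis, whereas [5] asks only for an *adequate* model, which may omit transitions. This is enough for MBP but not for PLEX. The proof of Theorem 6 in [5] shows that exploration stops, but does not check that the final model is free of wrong transitions. We show that no efficient algorithm can ensure this under the stated assumptions. We therefore prove Theorem 5 of [5] in full and Theorem 6 in a corrected form. No earlier result is used in any proof.

## 2 Over-General Query Learning

Except for Definition 5.3, the numbered definitions in this paper restate those of [5]. A *hypothesis space* $\mathcal H$ consists of strings that denote sets of instances, and we identify each string with its set.

**Definition 2.1.** *An* OGQ learner *for $\mathcal H$ faces an unknown target $c\in\mathcal H$ and asks queries $M\in\mathcal H$, each of which must contain $c$. The episode ends when $M=c$. Until then, each query is answered with an arbitrary counterexample from $M-c$. The space is* OGQ-learnable *if it has a learner whose number of queries and total time are polynomial in the sizes of $c$ and of the largest counterexample.*

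## 3 Planning Components

A domain has states $S=D^n$, actions $A$, and a transition function $T:S\times A\to S$, which we view as a set of triples. A *model* is a set $M\subseteq S\times A\times S$, and from now on hypotheses are models. A triple $(s,a,t)\in M$ is a *prediction* of $M$ at $(s,a)$. It is *wrong* if it is not in $T$, and $M$ is *correct* if $M\subseteq T$.

A *path* of $M$ is a sequence $s_0,a_1,s_1,\dots,a_p,s_p$ with every $(s_{i-1},a_i,s_i)$ in $M$. A *problem* $(s,g)$ consists of a state and a goal from a language $\mathcal G$ of conditions on states. A *plan* for it in $M$ is a path of $M$ from $s$ to a state satisfying $g$. The problem is *solvable* if it has a plan in $T$.

**Definition 3.1.** *A model is* adequate *for $\mathcal G$ if it is correct and has a plan for every solvable problem. A hypothesis space is adequate if one of its members is.*

**Definition 3.2.** *A* sound and complete planner *takes $M\in\mathcal H$ and a problem. It returns a plan in $M$ if there is one and fails otherwise. A* simulator *holds a current state $s$. Given an action $a$, it moves to $T(s,a)$ and reports that state.*

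A learning algorithm knows $T$ only through the simulator and must work with whichever sound and complete planner it is given. Calls to these components take unit time.

Suppose that $\mathcal H$ is adequate and OGQ-learnable. Fix a smallest adequate $c\in\mathcal H$ and an efficient OGQ learner $L$, and let $q$ be the bound on the number of queries of $L$ for target $c$. "Polynomial" refers to $n$, $|D|$, $|A|$, and the size of $c$. The last parameter also enters the bounds of [5], implicitly, through $L$. Running times may further depend polynomially on the length $\ell$ of the longest plan returned.

Both of our algorithms set $M$ to the first query of $L$ and change it only through the following procedure.

> **TEST$(\pi,\pi')$.** The arguments are paths of $M$ that start at the simulator's state and have the same actions. Execute these actions in order. At the first step where one of the paths disagrees with the observed state, give that path's triple for this step to $L$, replace $M$ by the next query, and stop.

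**Lemma 3.1.** *In any sequence of calls to* TEST*:*

*(a) $M$ always contains every correct hypothesis. In particular, the planner, given $M$, never fails on a solvable problem.*

*(b) In all but at most $q$ calls, $\pi$ and $\pi'$ are the same path and are a path of $T$. The total time used by $L$ is polynomial.*

*Proof.* Before the first disagreement both paths follow the simulator, so any triple given to $L$ lies in $M-T$. For every correct $h\in\mathcal H$ we have $M-T\subseteq M-h$, so the dialogue with $L$ is the beginning of a legal episode with target $h$. Hence $M\supseteq h$. Taking $h=c$ shows that $M$ has a plan for every solvable problem, and that $L$ receives at most $q$ triples and uses polynomial time. In a call that gives $L$ no triple, both paths equal the observed trajectory. $\square$

## 4 Mistake-Bounded Planning Framework

In this framework, a generator repeatedly poses an arbitrary problem $(s,g)$ and places the simulator at $s$. A *mistake* is a failure reported for a solvable problem, or a plan that is not a path of $T$.

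**Definition 4.1.** *A space $\mathcal H$ that is adequate for $\mathcal G$ is* learnable in the MBP framework *if some algorithm answers each problem with a plan or a failure in polynomial time, and makes polynomially many mistakes in all.*

**Theorem 1** (Theorem 5 of [5])**.** *If $\mathcal H$ is adequate for $\mathcal G$ and OGQ-learnable, then it is learnable in the MBP framework.*

*Proof.* Answer each problem with the planner's response for $M$. If the response is a plan $\pi$, call TEST$(\pi,\pi)$. By Lemma 3.1(a), no failure is a mistake. By Lemma 3.1(b), at most $q$ plans are mistakes. Each problem costs one planner call, at most $\ell$ simulator steps, and at most one update of $L$. $\square$

## 5 Planned Exploration Framework

Here there is no generator. Following [5], we assume that the transition graph is a disconnected union of strongly connected components. Let $C$ be the component in which the simulator starts, and hence stays.

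**Definition 5.1.** *A model is* adequate within $C$ *if it makes no wrong prediction on $C\times A$ and has a plan for every solvable problem that starts in $C$. The pair $(\mathcal H,\mathcal G)$ is* learnable in the PLEX framework *if some algorithm outputs such a model from $\mathcal H$ in polynomial time, with polynomially many planner calls.*

**Definition 5.2.** *A state $s$ is* informative *for $M$ if $M$ contains triples $(s,a,t)$ and $(s,a,t')$ with $t\ne t'$. The pair $(\mathcal H,\mathcal G)$ permits* efficient experiment design *if the following can be computed in polynomial time for every $M\in\mathcal H$:*

- COVER$(M)$*, a set of at most $w$ goals, with $w$ polynomial, such that a state is informative exactly when it satisfies one of them;*
- SPLIT$(M,s)$*, a witness $(a,t,t')$ as above, for any informative state $s$.*

The next condition is our addition. It is used only for the last assertion of Theorem 2.

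**Definition 5.3.** *$\mathcal H$* contests its errors *if, at each pair in $C\times A$ where some hypothesis makes a wrong prediction, some correct hypothesis makes a prediction.*

The condition holds if $T\in\mathcal H$. It also allows partial models. For example, it holds for any adequate space whose members all make predictions on the same set of pairs.

**Theorem 2** (Theorem 6 of [5], corrected)**.** *Let $\mathcal H$ be adequate for $\mathcal G$ and OGQ-learnable, and let $(\mathcal H,\mathcal G)$ permit efficient experiment design. In polynomial time and with at most $(q+1)w$ planner calls, one can find $M\in\mathcal H$ such that*

*(i) $M$ contains every correct hypothesis and has a plan for every solvable problem;*

*(ii) no state of $C$ is informative for $M$.*

*If $\mathcal H$ contests its errors, then $M$ is adequate within $C$, so $(\mathcal H,\mathcal G)$ is learnable in the PLEX framework.*

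*Proof.* Run Algorithm 1, in which $\pi at$ denotes the path $\pi$ extended by action $a$ and state $t$.

---
**Algorithm 1** PLANNED EXPLORATION

1. **while** the planner finds a plan $\pi$ in $M$ from the current state to some $g\in$ COVER$(M)$ **do**
2. &emsp; $(a,t,t')\leftarrow$ SPLIT$(M,\text{ last state of }\pi)$
3. &emsp; TEST$(\pi at,\ \pi at')$
4. **return** $M$

---

The last state of $\pi$ satisfies $g$, so it is informative and line 2 is defined. The two paths in line 3 differ, so by Lemma 3.1(b) the loop body runs at most $q$ times. There are thus at most $(q+1)w$ planner calls and $q(\ell+1)$ simulator steps. Each $M$ is written by $L$ and so has polynomial size, which makes the total time polynomial.

Claim (i) is Lemma 3.1(a). For (ii), an informative state in $C$ would satisfy a goal of the final cover and would be reachable in $T$ from the current state. By Lemma 3.1(a), the loop would then have continued.

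Finally, suppose that $\mathcal H$ contests its errors and that $M$ makes a wrong prediction at $(s,a)\in C\times A$. Some correct hypothesis makes the true prediction there, and by (i) so does $M$. Then $s$ is informative, contrary to (ii). $\square$

Even without Definition 5.3, claims (i) and (ii) show that $M$ agrees exactly with $T$ at every pair in $C\times A$ where the adequate model $c$ makes a prediction. Errors can survive only where $c$ is silent.

## 6 A Hypothesis Family That Defeats Exploration

Theorem 6 of [5] asserts PLEX learnability from the assumptions in the first sentence of Theorem 2 alone. This section refutes that assertion with an adequate model that omits just one transition.

Let $S=\{0,1\}^n$ and $A=\{a_1,\dots,a_n,b_1,\dots,b_n\}$. Let $F$ be the transition function in which both $a_i$ and $b_i$ flip bit $i$. For $x=(z,a,z')\in F$, obtain $T_x$ from $F$ by replacing $x$ with $(z,a,z)$. The possible domains are $F$ and the $T_x$. The goal language Conj consists of all conjunctions of literals. The hypothesis space is
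$$\mathcal H_0=\{F\}\cup\{F-\{x\}:x\in F\},$$
where a hypothesis is written by naming the omitted triple, if any.

**Lemma 6.1.** *Each of these domains is strongly connected, and in each of them $\mathcal H_0$ is adequate for* Conj*. Moreover, $\mathcal H_0$ is OGQ-learnable and $(\mathcal H_0,\mathrm{Conj})$ permits efficient experiment design.*

*Proof.* The model $F-\{x\}$ is contained in both $F$ and $T_x$. It joins any two states by a path of length at most $n$, because every flip is offered by two actions. This gives strong connectivity and adequacy. An OGQ learner first asks $F$, and a counterexample $x$ identifies the target as $F-\{x\}$. No hypothesis has an informative state, so the empty cover always works. $\square$

The lower bound is the familiar adversary argument for finding a hidden singleton [2].

**Theorem 3.** *An algorithm that always outputs a model adequate for* Conj *in these domains makes at least $2^n$ simulator calls in the domain $F$, however its output is represented. Hence $(\mathcal H_0,\mathrm{Conj})$ is not learnable in the PLEX framework.*

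*Proof.* Suppose that a run in $F$ makes fewer calls and outputs $M$. There is a state $z$ in which it executes no action. Conj can specify a state other than $z$, so the adequate model $M$ contains a triple $x\in F$ that starts at $z$. The domains $F$ and $T_x$ agree on every executed step, and the planner sees only its arguments. The same run therefore occurs in $T_x$. There its output is not adequate, since $x\in M-T_x$.

Now supply a planner that returns shortest plans. Then $\ell\le n$, and hypotheses have size $O(n)$, so the PLEX framework allows only time polynomial in $n$. $\square$

The same domains refute Lemma 6.5 of [5] for $k=1$. That lemma claims PLEX learnability for $k$-SAP, the space of sets of action productions with at most $k$ variables each, whenever it is adequate for Conj. The productions $a_i:v_i=0\to v_i=1$ and $a_i:v_i=1\to v_i=0$, for $1\le i\le n$, form a 1-SAP model, as do their counterparts for the $b_i$. In each of our domains at least one of these two models is adequate. Variables evolve independently in every 1-SAP model, so shortest plans again have length at most $n$, and the bound of $2^n$ calls rules out learnability.

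## 7 Conclusion

Both reductions of Mehta, Tadepalli, and Fern follow from one fact: an OGQ learner can be contradicted by the world only polynomially often. Testing a plan against itself bounds the planning mistakes, and testing two different extensions of a plan bounds the experiments.

The argument also shows where the frameworks differ. A mistake-bounded planner can leave a wrong prediction in its model until a plan uses it. An explorer must remove it in advance, and experiment design points to it only if a rival prediction exists. Definition 5.3 supplies that rival. It is a sufficient condition, and we leave open an exact characterization of PLEX learnability with partial models.
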